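# Exponential stability and global convergence of a smoothed neural network for complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the gradient neural network of Alcantara and Chen for the nonlinear complementarity problem NCP(F), in which the smoothing parameter is a state variable. We take F continuously differentiable, use the smoothing functions generated by their differential equation, and complete the network by generalized gradients where the parameter vanishes. Exponential stability at a solution is shown to be equivalent to a local error bound if the solution is isolated or strictly complementary. For the class 𝓕₂ of smoothing functions, the equivalence also holds at every solution with a row sufficient Jacobian. If F is affine, every solution is exponentially stable. We then prove a global result for 𝓕₂: on a linear problem with a row sufficient matrix, every trajectory converges exponentially. The limit is a solution if the problem is feasible and yields a certificate of infeasibility otherwise. No boundedness, strict feasibility or nondegeneracy is assumed. This global result fails for every function of the class 𝓕₁, and row sufficiency is necessary for it up to sign changes of the variables.

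**Keywords:** Complementarity problem; Smoothing method; Neural network; Exponential stability; Row sufficient matrix

## 1. Introduction

Given $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem NCP(F) asks for $x\ge0$ with $F(x)\ge0$ and $\langle x,F(x)\rangle=0$. It contains the optimality conditions of constrained optimization and many equilibrium models [2]. Its solutions are the zeros of the natural residual $\Phi_{\rm NR}(x)=\min\{x,F(x)\}$. Haddou and Maheux [3] introduced smooth perturbations of this residual, depending on a function $\theta$ and a parameter $r>0$. Newton methods that treat $r$ as an unknown appear in [4,5].

A neural network for the NCP is a dynamical system whose trajectories should approach a solution. Gradient networks built on Fischer–Burmeister functions [6,7] have been analysed for $P_0$-functions with bounded level sets, and they are exponentially stable at regular solutions. Projection networks and methods [8,9] do not need bounded level sets, but they rely on monotonicity.

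Alcantara and Chen [1] built two gradient networks from the smoothing of [3] and divided the functions $\theta$ into classes $\mathscr F_1$ and $\mathscr F_2$. The first network keeps $r$ fixed. It converges globally to an approximate solution when $F$ is both a $P_0$- and an $R_0$-function. The second network, (NN2), lets $r$ evolve and aims at an exact solution. Their main results on it [1, Theorems 4.3 and 4.4] assert local exponential stability of isolated feasible equilibria near which the residual is continuously differentiable. They take $\theta\in\mathscr F_2$, or $\theta\in\mathscr F_1$ and $F$ a $P$-function. These assertions need a further regularity hypothesis, as Example 5.1 shows.

In this paper we identify that hypothesis, remove the smoothness assumption on the residual, allow nonisolated solutions, and pass from local to global convergence. Under Assumption 1 below, we prove the following for (NN2).

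- Exponential stability at a solution is *equivalent* to a local error bound if the solution is isolated, or is strictly complementary, or has a row sufficient Jacobian and $\theta\in\mathscr F_2$. For affine $F$, with any matrix, every solution is exponentially stable (Theorem 4.1).
- For $\theta\in\mathscr F_2$ and $F(x)=Mx+q$ with $M$ row sufficient, *every* trajectory converges exponentially, with an exponent independent of $q$ and of the initial point. The limit solves the problem or certifies its infeasibility (Theorem 4.2). This covers the optimality systems of all linear and convex quadratic programs.
- The global result fails for every $\theta\in\mathscr F_1$ (Example 5.2), and row sufficiency is necessary for it up to sign changes (Theorem 4.3).

Several ingredients are known. Row sufficient matrices were introduced in [10]. Their role in excluding stationary points that are not solutions goes back to that paper and, for a bound-constrained reformulation, to [11]. Linear convergence without bounded level sets is known for descent methods that work on a polyhedron [12]. Deriving convergence from a gradient inequality is the method of Łojasiewicz and Polyak [13], used for nonsmooth networks in [14]. Such inequalities are known for $C^2$ functions with quadratic growth [15], for minima of finitely many quadratics [16], and for the D-gap function under a regularity condition [17]. The energy of (NN2) is neither $C^2$ nor piecewise quadratic. Our main new tool is a one-sided gradient inequality for it that holds on the whole state space (Proposition 4.2).

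Section 2 recalls the smoothing, and Section 3 gives the estimates we need for it. Section 4 contains the stability and convergence theorems. Section 5 presents examples, and Section 6 concludes.

We write SOL(F) for the solution set, $F'(x)$ for the Jacobian, $\odot$ for the componentwise product, and $x_\pm=\max\{\pm x,0\}$. A point is *feasible* if $x\ge0$ and $F(x)\ge0$. The notation $X\lesssim Y$ means $X\le CY$, and $X\asymp Y$ means $X\lesssim Y\lesssim X$. In Sections 2 and 3 the constants depend only on $\theta$.

## 2. Smoothing approach for NCP

We use the smoothing functions of [1, Theorem 3.1 and Remark 3.3].

**Assumption 1.** $F$ is continuously differentiable. On $[0,\infty)$, the function $\theta$ solves
$$\theta'=\bar f(\theta)(1-\theta)^k,\qquad\theta(0)=0,$$
where $k\ge1$ and $\bar f$ is positive and $C^1$ near $[0,1]$. For $t<0$, $\theta(t)=\beta t$ with $\beta=\bar f(0)$.

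Then $\theta$ is an increasing $C^1$ bijection of $\mathbb R$ onto $(-\infty,1)$. It belongs to $\mathscr F_1$ if $k=1$ and to $\mathscr F_2$ if $k>1$ [1], and we use the two classes only in this sense. For instance, $1-e^{-t}$ has $k=1$ and $t/(1+t)$ has $k=2$. Put $p=1/(k-1)$ if $k>1$, and $p=1$ if $k=1$.

**Definition 2.1** ([10]). A matrix $M$ is *row sufficient* if $u\odot M^Tu\le0$ implies $u\odot M^Tu=0$.

All $P$-matrices and all positive semidefinite matrices, symmetric or not, are row sufficient.

Let $\psi=1-\theta$ and $\Lambda=\psi^{-1}$. Then $\psi'=-h(\psi)$ and $\Lambda'=-1/h$, where $h(z)=\bar f(1-z)z^k$ for $0<z\le1$ and $h(z)=\beta$ for $z\ge1$. Clearly
$$h(z)\asymp\min\{z,1\}^k,\qquad |zh'(z)|\lesssim h(z)\quad(z\ne1).\tag{2.1}$$
Integration gives, for $k>1$,
$$\Lambda(z)\sim p\,z^{-1/p}/\bar f(1)\quad(z\searrow0),\qquad \psi(t)\asymp(1+t)^{-p}\quad(t\ge0).\tag{2.2}$$
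For $k=1$ it gives a constant $c_0>0$ with
$$\psi(t)/\psi(s)\le e^{-c_0(t-s)}\qquad(0\le s\le t).\tag{2.3}$$

The perturbation of [3] is the symmetric function
$$\phi(s,t,r)=r\,\theta^{-1}\big(\theta(s/r)+\theta(t/r)-1\big)=r\,\Lambda\big(\psi(s/r)+\psi(t/r)\big),\qquad r>0.$$
It is $C^1$ and positively homogeneous of degree one in $(s,t,r)$.

**Lemma 2.1.** *The function $\phi$ extends continuously to $r=0$. The extension $\phi_0=\phi(\cdot,\cdot,0)$ is concave, Lipschitz and positively homogeneous. For $s\le t$,*
$$\phi_0(s,t)=\begin{cases}s-t_-,&s\le0,\\ s,&s>0,\ k=1,\\ (s^{-p}+t^{-p})^{-1/p},&s>0,\ k>1.\end{cases}\tag{2.4}$$

**Proof.** Let $A=\psi(s/r)\ge B=\psi(t/r)$ and let $r\searrow0$. If $s\le0$, then $\phi=s-rB/\beta\to s-t_-$. If $s>0$ and $k=1$, then $0\le s-\phi=r\int_A^{A+B}dz/h\lesssim r$. If $s>0$ and $k>1$, then (2.2) gives $B/A\to(s/t)^p$ and
$$\phi/s=\Lambda(A+B)/\Lambda(A)\to(1+(s/t)^p)^{-1/p}.$$
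Since $\phi$ is increasing in $s$ and $t$ and the limit is continuous, the convergence is locally uniform.

Finally, $\phi_0(s,t)$ is the minimum of $as+bt$ over the compact set $\{(1,1)\}\cup\{(\lambda^k,(1-\lambda)^k):0\le\lambda\le1\}$. This gives the remaining properties. □

For $r>0$ let $D(s,t,r)=\{(\partial_s\phi,\partial_t\phi)\}$. Let $D(s,t,0)\subseteq[0,1]^2$ be the superdifferential of $\phi_0$ at $(s,t)$.

## 3. Estimates for the smoothing functions

Throughout this section, $s\le t$, $r\ge0$, $\phi=\phi(s,t,r)$ and $(a,b)\in D(s,t,r)$. Set
$$\delta=s-\phi,\qquad e=\phi-as-bt.$$
By Euler's identity, $e=r\,\partial_r\phi$ for $r>0$, and $e=0$ for $r=0$.

For $r>0$, with $A=\psi(s/r)\ge B=\psi(t/r)$,
$$a=\frac{h(A)}{h(A+B)},\qquad b=\frac{h(B)}{h(A+B)},\qquad \delta=r\int_A^{A+B}\frac{dz}{h(z)}\asymp\frac{rB}{h(A+B)}.\tag{3.1}$$
We record what this gives in two cases.

*Case $s\le0$.* For $r>0$,
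$$a=1,\qquad b=h(B)/\beta,\qquad\delta=rB/\beta.\tag{3.2}$$
For $r=0$ we have $\delta=t_-$, and $a=1$ unless $s=t=0$. Moreover, $b=0$ if $r=0$ and $t>0$. For every $r\ge0$, $b=1$ if $t<0$.

*Case $s>0$.* For $r>0$ put $\mu=B/A\in(0,1]$. By (2.1),
$$a\asymp1,\qquad|1-a|\lesssim\mu,\qquad b\asymp\mu^k,\tag{3.3}$$
and $\delta\asymp\mu rA^{1-k}$. If $k>1$, then (2.2) yields
$$\mu\asymp\Big(\frac{s+r}{t+r}\Big)^p,\qquad\delta\asymp\mu(s+r).\tag{3.4}$$
For $k>1$, both (3.3) and (3.4) remain true at $r=0$ with $\mu=(s/t)^p$. Indeed, there $\phi=s(1+\mu)^{-1/p}$, $a=(1+\mu)^{-k}$ and $b=\mu^ka$.

**Lemma 3.1.** *The following hold.*

(i) *$0\le a,b\lesssim1$, $\ \delta\ge0$, and $|\phi|+r\asymp|s|+r$.*

(ii) *If $t>2(|s|+r)$, then $bt\lesssim(|s|+r)^{p+1}t^{-p}$.*

(iii) *If $k>1$ and $t>0$, then $b\asymp\big((s_++r)/(t+r)\big)^{p+1}$. If $k>1$ and $\phi\neq0$, then $a\asymp1$.*

(iv) *If $k>1$, then $|e|\lesssim\delta\lesssim b^{1/k}(|\phi|+r)$.*

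**Proof.** (i) Only the last assertion needs comment. If $s\le0$, then $|\phi|=|s|+\delta$ and $\delta\le|s|+r/\beta$. If $s>0$ and $k=1$, then $\delta\lesssim r$.

Let $s>0$ and $k>1$. Then $|\phi|\lesssim s+r$ by (3.4). For $r>0$, the inequality $\psi(|\phi|/r)\le A+B\le2\psi(s/r)$ and (2.2) give $s+r\lesssim|\phi|+r$. The case $r=0$ follows by continuity.

(iii) This follows from (2.2) and (3.2)–(3.4), since $pk=p+1$.

(ii) For $k>1$ use (iii). For $k=1$ and $r>0$, (2.3) gives $b\lesssim e^{-c_0(t-s_+)/r}\lesssim(r/t)^2$. For $k=1$ and $r=0$ we have $b=0$.

(iv) The second inequality follows from (3.3), (3.4) and (i) if $s>0$. If $s\le0\le t$, then $\delta\asymp rb^{1/k}$. If $t<0$, it follows from $b=1$ and (i).

For the first inequality we may assume $r>0$. Let $V=h\Lambda$, a function that also appears in [3]. By (2.2), $V(0^+)=0$ and $V'=h'\Lambda-1\to p$ at $0^+$. Also $V(z)=1-z$ for $z\ge1$. Hence $V$ is Lipschitz, and (3.1) gives
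$$e=r\,\frac{V(A+B)-V(A)-V(B)}{h(A+B)}=\frac r{h(A+B)}\int_0^B\big(V'(A+z)-V'(z)\big)\,dz.\tag{3.5}$$
Comparison with (3.1) shows that $|e|\lesssim\delta$. □

The next lemma supplies the sign information behind the global theorem.

**Lemma 3.2.** *Let $k>1$. For every $\varepsilon>0$ there is $\eta>0$ such that $b<\eta$ implies*
$$Q:=2(1-a)^2\phi^2-2a\phi\delta+|\phi|\delta-3\phi e\le\varepsilon r^2.$$

**Proof.** We may assume $\phi\ne0$ and $\eta<1$. Suppose first that $s\le0$. Then $\phi<0$ and $a=1$, and $b<1$ forces $t\ge0$. Thus $e=-\delta-bt\le-\delta$, and $Q=3|\phi|(\delta+e)\le0$.

Now let $s>0$. By (3.3), $\mu$ is small when $\eta$ is small. Since $V'$ has a limit at $0^+$, (3.5) provides $R\ge1$ such that $s\ge Rr$ implies $|e|\le\delta/6$. Enlarge $R$ so that $2\psi(R)<1$. Then $s\ge Rr$ also implies $0<\phi\le s$.

If $s\ge Rr$, then (3.3) and (3.4) give $(1-a)^2\phi\lesssim\mu^2s\lesssim\mu\delta$. Therefore
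$$Q\le\phi\delta\,\big(C\mu-2+1+\tfrac12\big)\le0$$
for small $\mu$. If $s<Rr$, then $|\phi|\lesssim Rr$ and $|e|\lesssim\delta\lesssim\mu Rr$. So $Q\lesssim\mu R^2r^2$, and the claim again follows for small $\mu$. □

## 4. The smoothed neural network

### 4.1. Trajectories

Fix $\alpha,\rho>0$. For $w=(x,r)\in\mathbb R^n\times\mathbb R_+$ let
$$\Psi(w)=\frac12\sum_{i=1}^n\phi(x_i,F_i(x),r)^2+\frac{\alpha^2r^2}2 .$$
By Lemma 3.1(i),
$$\Psi(w)\asymp\|\Phi_{\rm NR}(x)\|^2+r^2.\tag{4.1}$$
Thus the zero set of $\Psi$ is $Z={\rm SOL}(F)\times\{0\}$.

The second network of [1] is $w'=-\rho\nabla\Psi(w)$. The parameter $r$ may reach $0$ in finite time, and $\Psi$ need not be differentiable there. So we must say how a trajectory continues.

Write $y=F(x)$, $s_i=\min\{x_i,y_i\}$, $t_i=\max\{x_i,y_i\}$ and $I(x)=\{i:x_i\le y_i\}$. Choose $(a_i,b_i)\in D(s_i,t_i,r)$, and let $\phi_i,\delta_i,e_i$ be as in Section 3. From now on, the letters $s,\phi,a,b,\delta$ without subscripts denote the corresponding vectors. Put
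$$(v_i,u_i)=\begin{cases}\phi_i\,(a_i,b_i),&i\in I(x),\\ \phi_i\,(b_i,a_i),&i\notin I(x).\end{cases}$$
Let $\mathcal G(w)$ be the set of all $g=(g_x,g_r)$ obtained from such choices by
$$g_x=v+F'(x)^Tu,\qquad g_r=\begin{cases}\partial_r\Psi(w),&r>0,\\0,&r=0.\end{cases}$$
For $r>0$ we have $\mathcal G(w)=\{\nabla\Psi(w)\}$. For all $r\ge 0$,
$$rg_r=\alpha^2r^2+\sum_i\phi_ie_i,\qquad \langle v,x\rangle+\langle u,y\rangle+rg_r=2\Psi(w).\tag{4.2}$$

A *trajectory* is a locally absolutely continuous curve $w:[0,\infty)\to\mathbb R^n\times\mathbb R_+$ with
$$w'(\tau)\in-\rho\,\mathcal G(w(\tau))\quad\text{for almost every }\tau.\tag{NN2}$$
While $r>0$, this is exactly the network of [1]. We do not claim uniqueness. Our stability and convergence results apply to all trajectories, whether or not they leave $r=0$ after reaching it.

**Lemma 4.1.** *A trajectory starts from every point, and every trajectory satisfies*
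$$\Psi(w(\tau_1))-\Psi(w(\tau_2))=\rho^{-1}\int_{\tau_1}^{\tau_2}\|w'\|^2\,d\tau\qquad(\tau_1\le\tau_2).\tag{4.3}$$

**Proof.** We first prove (4.3) for any solution of (NN2) on $[\tau_1,\tau_2]$. If $r>0$ on $(\tau_1,\tau_2)$, it follows from the chain rule and the continuity of $\Psi$. By splitting at the first and last zeros of $r$, we may therefore assume $r(\tau_1)=r(\tau_2)=0$.

The function $P(\tau)=\Psi(x(\tau),0)$ is absolutely continuous. Suppose that a curve and its composition with the concave function $\phi_0$ are both differentiable at some time. The supergradient inequality, applied on both sides of that time, shows that every supergradient gives the derivative of the composition. Hence $P'=-\rho^{-1}\|w'\|^2$ almost everywhere on $\{r=0\}$. At the endpoints of each component of $\{r>0\}$, $P$ agrees with $\Psi\circ w$. So $P'$ and $-\rho^{-1}\|w'\|^2$ have the same integral over each component. Summing proves (4.3).

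Local solutions exist for $r>0$ by Peano's theorem. They exist with $r\equiv0$ because $\mathcal G(\cdot,0)$ is upper semicontinuous with nonempty compact convex values [19, Chapter 2]. By (4.3), a solution on a bounded interval has a limit at the right endpoint, so it can be continued. □

The following is the usual Łojasiewicz–Polyak estimate.

**Lemma 4.2.** *Let $w$ be a trajectory, $c\in\mathbb R$, $\kappa>0$ and $\Delta(\tau)=\Psi(w(\tau))-c$. Suppose that $0\le2\kappa\Delta(\tau)\le\|g\|^2$ for all $\tau\in[\tau_0,\tau_1)$ and $g\in\mathcal G(w(\tau))$. Then, on this interval,*
$$\int_\tau^{\tau_1}\|w'\|\le\sqrt{2\Delta(\tau)/\kappa}\le\sqrt{2\Delta(\tau_0)/\kappa}\;e^{-\kappa\rho(\tau-\tau_0)}.$$

**Proof.** By (4.3), $\Delta'=-\rho^{-1}\|w'\|^2\le-2\kappa\rho\Delta$ almost everywhere. Where $\Delta>0$, we also have $-(\sqrt\Delta)'\ge\sqrt{\kappa/2}\,\|w'\|$. If $\Delta$ reaches $0$, then $w$ is constant on the rest of the interval. Integration gives both inequalities. □

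Row sufficiency enters through one estimate.

**Lemma 4.3.** *Let $k>1$ and let $M$ be row sufficient. There is $\gamma>0$, depending only on $M$ and $\theta$, such that for every $F$, every $w$ and every choice of the $(a_i,b_i)$,*
$$b_i|\phi_i|\le\gamma\,\|v+M^Tu\|\qquad(i=1,\dots,n).$$

**Proof.** Since $u\odot v\ge0$, there is $\sigma\in\{\pm1\}^n$ with $\sigma\odot u\ge0$ and $\sigma\odot v\ge0$. Consider the polyhedral cone
$$\{(\bar v,\bar u):\ \sigma\odot\bar u\ge0,\ \ \sigma\odot\bar v\ge0,\ \ \bar v+M^T\bar u=0\}.$$
Hoffman's bound [18] says that the distance to a nonempty polyhedron is at most a constant times the violation of its constraints. So the cone contains a point within $C\|v+M^Tu\|$ of $(v,u)$, with one constant $C$ for the finitely many $\sigma$.

Row sufficiency gives $\bar u\odot\bar v=0$ on the cone. Hence
$$\min\{a_i,b_i\}\,|\phi_i|=\min\{|u_i|,|v_i|\}\le C\|v+M^Tu\|.$$
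Finally, $b_i\lesssim\min\{a_i,b_i\}$ when $\phi_i\ne0$, by Lemma 3.1(i) and (iii). □

### 4.2. Exponential stability

**Definition 4.1.** Let $x^*\in{\rm SOL}(F)$. The point $w^*=(x^*,0)$ is *exponentially stable* if there are $C,\lambda>0$ such that every trajectory starting near $w^*$ converges to some $\bar w\in Z$, with
$$\|w(\tau)-\bar w\|\le Ce^{-\lambda\tau}\operatorname{dist}(w(0),Z)\qquad(\tau\ge0).$$
The *error bound* holds at $x^*$ if $\operatorname{dist}(x,{\rm SOL}(F))\le C\|\Phi_{\rm NR}(x)\|$ for some $C$ and all $x$ near $x^*$.

For an isolated solution, this is the usual notion of exponential stability.

**Theorem 4.1.** *Under Assumption 1, let $x^*\in{\rm SOL}(F)$ and suppose that one of the following holds:*

(a) *$x^*$ is an isolated solution;*

(b) *$x^*+F(x^*)>0$;*

(c) *$k>1$ and $F'(x^*)$ is row sufficient;*

(d) *$F$ is affine.*

*Then $(x^*,0)$ is exponentially stable for (NN2) if and only if the error bound holds at $x^*$. In case (d), both properties always hold.*

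**Proof.** *Necessity.* Choose $T$ with $Ce^{-\lambda T}\le\frac12$, and consider a trajectory from $w^0=(x,0)$ near $w^*$. By (4.3) and the Cauchy–Schwarz inequality,
$$\operatorname{dist}(w^0,Z)\le\|w^0-w(T)\|+\|w(T)-\bar w\|\le\sqrt{\rho T\,\Psi(w^0)}+\tfrac12\operatorname{dist}(w^0,Z).$$
Together with (4.1), this is the error bound.

*Sufficiency.* Assume (d), or assume the error bound and one of (a)–(c). We claim that for some $\kappa>0$,
$$\|g\|^2\ge2\kappa\Psi(w)\qquad\text{for all }w\text{ near }w^*\text{ and }g\in\mathcal G(w).\tag{4.4}$$
Otherwise there is a sequence $w\to w^*$, whose index we suppress, with $\ell:=\Psi(w)^{1/2}>0$ and $\|g\|=o(\ell)$. Note that $\ell\to0$ and that $\phi_i,s_i,r=O(\ell)$.

Pass to a subsequence on which $I(x)$ is constant and each index is either *short*, meaning $t_i=O(\ell)$, or *long*, meaning $t_i/\ell\to+\infty$. For a short index, $x_i^*=F_i(x^*)=0$.

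For a point $\hat x$, let $(\hat s_i,\hat t_i)$ be $(\hat x_i,F_i(\hat x))$ if $i\in I(x)$, and $(F_i(\hat x),\hat x_i)$ otherwise. We choose $\hat x$ with $\|x-\hat x\|=O(\ell)$ as follows.

- In cases (a)–(c), $\hat x$ is a solution nearest to $x$.
- In case (d), consider the linear equations $\hat s_i=0$ for all $i$ and $\hat t_i=0$ for short $i$. They do not change along the sequence, $x^*$ satisfies them, and their residual at $x$ is $O(\ell)$. Let $\hat x$ be the projection of $x$ onto their solution set.

Since $F$ is $C^1$, we have $F'(x)(x-\hat x)=y-F(\hat x)+o(\ell)$. Thus (4.2) gives
$$o(\ell^2)=\langle g,w-(\hat x,0)\rangle=2\ell^2-\sum_i\phi_i(a_i\hat s_i+b_i\hat t_i)+o(\ell^2).\tag{4.5}$$
We obtain a contradiction by showing that each term of the sum is at most $o(\ell^2)$.

Let $i$ be long. Then $\hat t_i=t_i(1+o(1))>0$. Also $\hat s_i=0$, by complementarity in cases (a)–(c) and by construction in case (d). Lemma 3.1(ii) gives $b_it_i=o(\ell)$, so the term is $o(\ell^2)$.

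Let $i$ be short. This does not occur in case (b). In case (a), eventually $\hat x=x^*$, and the term vanishes. It also vanishes in case (d).

In case (c), $\hat s_i$ and $\hat t_i$ are nonnegative and $O(\ell)$, so the term is nonpositive when $\phi_i\le0$. When $\phi_i>0$, we have $t_i\ge s_i\ge\phi_i$, and Lemma 3.1(iii) gives $(\phi_i/\ell)^{p+1}\lesssim b_i$. Lemma 4.3 with $M=F'(x^*)$ gives
$$b_i\phi_i\le\gamma\big(\|g_x\|+\|F'(x)-M\|\,\|u\|\big)=o(\ell).$$
Hence $(\phi_i/\ell)^{p+2}\to0$, and the term is again $o(\ell^2)$. This proves (4.4).

Suppose (4.4) holds within distance $\varepsilon$ of $w^*$, and let
$$\|w(0)-w^*\|+\sqrt{2\Psi(w(0))/\kappa}<\varepsilon.$$
By Lemma 4.2 with $c=0$, the trajectory never leaves that ball. It converges to a zero $\bar w$ of $\Psi$, and
$$\|w(\tau)-\bar w\|\le\sqrt{2\Psi(w(0))/\kappa}\;e^{-\kappa\rho\tau}.$$
Finally, $\Psi(w(0))^{1/2}\lesssim\operatorname{dist}(w(0),Z)$, by (4.1) and the local Lipschitz continuity of $\Phi_{\rm NR}$. □

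**Remark 4.1.** We have $\Phi_{\rm NR}(x^*+d)=H(d)+o(\|d\|)$, where
$$H_i(d)=\begin{cases}d_i,&F_i(x^*)>0,\\ (F'(x^*)d)_i,&x_i^*>0,\\ \min\{d_i,(F'(x^*)d)_i\},&\text{otherwise.}\end{cases}$$
So at an isolated solution, exponential stability holds exactly when $H$ has no nonzero root. The criterion is independent of $\theta$, $\alpha$ and $\rho$. It is satisfied when $F'(x^*)$ is a $P$-matrix, but it places no sign condition on the principal minors. The error bound obtained in case (d) is classical [20].

### 4.3. Global convergence

We measure infeasibility by
$$\nu(x)=\tfrac12\|x_-\|^2+\tfrac12\|F(x)_-\|^2,\qquad\nabla\nu(x)=-x_--F'(x)^TF(x)_-.$$

**Theorem 4.2.** *Under Assumption 1, let $k>1$ and $F(x)=Mx+q$ with $M$ row sufficient. There is $\kappa>0$, depending only on $M$, $\theta$ and $\alpha$, with the following property. For every $q$ and every trajectory of (NN2), there are $\bar x\in\mathbb R^n$ and $C>0$ such that*
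$$\|w(\tau)-(\bar x,0)\|\le Ce^{-\kappa\rho\tau}\qquad(\tau\ge0).$$
*The point $\bar x$ minimizes $\nu$, and moreover:*

(i) *if the problem is feasible, then $\bar x\in{\rm SOL}(F)$;*

(ii) *otherwise $\xi=(M\bar x+q)_-$ satisfies $\xi\ge0$, $M^T\xi\le0$ and $\langle q,\xi\rangle<0$, which certifies infeasibility.*

The level sets of $\Psi$ may be unbounded here, so even the boundedness of the trajectory has to be proved. We need three preliminary results.

**Lemma 4.4.** *Let $k>1$ and let $M$ be row sufficient. Along any sequence on which $\Psi(w)$ is bounded, $v+M^Tu\to0$ and $g_r\to0$, we have $b\odot\phi\to0$, $r\to0$ and $\delta\to0$.*

**Proof.** The first limit is Lemma 4.3. Since $\phi$ and $r$ are bounded and $k>1$,
$$b_i^{1/k}|\phi_i|=(b_i|\phi_i|)^{1/k}|\phi_i|^{1-1/k}\to0.$$
Lemma 3.1(iv) now gives $\phi_ie_i\to0$, so $r\to0$ by the first identity in (4.2). A second application of Lemma 3.1(iv) gives $\delta_i\to0$. □

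**Proposition 4.1.** *Let $k>1$. Suppose that $w^j\to(\bar x,\bar r)$, $g^j\in\mathcal G(w^j)$ and $g^j\to0$. If $F'(\bar x)$ is row sufficient, then*
$$\bar r=0,\qquad\bar x\odot F(\bar x)\le0,\qquad\nabla\nu(\bar x)=0.$$

**Proof.** Lemma 4.4 applies with $M=F'(\bar x)$. Hence $\bar r=0$, and the limits $\bar s_i,\bar t_i$ satisfy $\phi_0(\bar s_i,\bar t_i)=\bar s_i$. By (2.4) with $k>1$, this means $\bar s_i\le0\le\bar t_i$.

If $\bar s_i<0$, then eventually $a_i=1$. If $\bar s_i=0$, then $\phi_i\to0$. In both cases $a_i\phi_i\to\bar s_i$ and $b_i\phi_i\to0$. Thus $v\to-\bar x_-$ and $u\to-F(\bar x)_-$, so $g^j_x\to\nabla\nu(\bar x)$. □

For affine $F$ and $I\subseteq\{1,\dots,n\}$, define the least squares value
$$m_I=\min_{z\in\mathbb R^n}\ \frac12\Big(\sum_{i\in I}z_i^2+\sum_{i\notin I}F_i(z)^2\Big).$$

**Proposition 4.2.** *Under the hypotheses of Theorem 4.2, there is $\kappa>0$, depending only on $M$, $\theta$ and $\alpha$, such that for all $q$, all $w=(x,r)$ and all $g\in\mathcal G(w)$,*
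$$\|g\|^2\ge2\kappa\big(\Psi(w)-m_{I(x)}\big).$$

**Proof.** All constants in this proof depend only on $M$, $\theta$ and $\alpha$. Let $G=\|g\|$ and $I=I(x)$. Lemma 4.3 gives $b_i|\phi_i|\le\gamma G$.

Let the $i$th row of $E$ be that of the identity matrix for $i\in I$, and that of $M$ for $i\notin I$. Define $\tilde E$ by the opposite choice. Then $s=Ex+q^I$, where $q^I$ is $q$ with the entries in $I$ replaced by zero, and
$$g_x=E^T(a\odot\phi)+\tilde E^T(b\odot\phi).$$
Therefore $\|E^T(a\odot\phi)\|\lesssim G$. There are only finitely many matrices $E$, so the orthogonal projection $\zeta$ of $a\odot\phi$ onto $\ker E^T$ satisfies
$$\|\zeta-a\odot\phi\|\le C_1G.$$

For every $z$ we have
$$\|Ez+q^I\|^2\ge2\langle\zeta,Ez+q^I\rangle-\|\zeta\|^2=2\langle\zeta,s\rangle-\|\zeta\|^2.$$
Minimizing over $z$ and using $s=\phi+\delta$ with $\delta\ge0$, we obtain
$$\begin{aligned}\|\phi\|^2-2m_I&\le\|\phi-\zeta\|^2-2\langle\zeta,\delta\rangle\\&\le2C_1^2G^2+\sum_i\big(2(1-a_i)^2\phi_i^2-2a_i\phi_i\delta_i+2C_1G\delta_i\big).\end{aligned}$$
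Add $\alpha^2r^2$ to both sides. Then add to the right side the quantity $3(rg_r-\alpha^2r^2-\sum_i\phi_ie_i)$, which is zero by (4.2). This gives
$$2(\Psi(w)-m_I)\le2C_1^2G^2+3rG-2\alpha^2r^2+\sum_iT_i,\tag{4.6}$$
where
$$T_i=2(1-a_i)^2\phi_i^2-2a_i\phi_i\delta_i+2C_1G\delta_i-3\phi_ie_i.$$

Take $\eta$ from Lemma 3.2 with $\varepsilon=\alpha^2/n$, and put $K=\max\{2C_1,\gamma/\eta\}$.

- If $|\phi_i|>KG$, then $b_i<\eta$ and $2C_1G\le|\phi_i|$. Lemma 3.2 gives $T_i\le\alpha^2r^2/n$.
- If $|\phi_i|\le KG$, then $|e_i|\lesssim\delta_i\lesssim G+r$ by Lemma 3.1. Hence $T_i\lesssim G(G+r)$.

Substitution in (4.6) yields
$$2(\Psi(w)-m_I)\le C_2(G^2+Gr)-\alpha^2r^2\le\Big(C_2+\frac{C_2^2}{4\alpha^2}\Big)G^2.\qquad\square$$

**Proof of Theorem 4.2.** Take $\kappa$ from Proposition 4.2. By (4.3), $\Psi(w(\tau))$ decreases to some $c\ge0$. We claim that for some $\varepsilon>0$,
$$\|g\|^2\ge2\kappa(\Psi(w)-c)\qquad\text{whenever }\Psi(w)\le c+\varepsilon\text{ and }g\in\mathcal G(w).\tag{4.7}$$
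If not, there is a sequence, possibly unbounded, along which
$$\|g\|^2<2\kappa(\Psi(w)-c)\to0.$$
We may assume that $I(x)=I$ is constant along it. Lemma 4.4 gives $\delta\to0$, so
$$m_I\le\tfrac12\|s\|^2=\tfrac12\|\phi+\delta\|^2\le\Psi(w)+o(1).$$
Thus $m_I\le c$. Proposition 4.2 then gives $\|g\|^2\ge2\kappa(\Psi(w)-c)$, a contradiction. This proves (4.7).

From some time on, the trajectory satisfies $c\le\Psi\le c+\varepsilon$. By Lemma 4.2, it has finite length and converges to a point $(\bar x,\bar r)$ at the stated rate.

Since $w'$ is square integrable, there are $\tau_j\to\infty$ and $g^j\in\mathcal G(w(\tau_j))$ with $g^j\to0$. With $\bar y=M\bar x+q$, Proposition 4.1 gives
$$\bar r=0,\qquad\bar x\odot\bar y\le0,\qquad\nabla\nu(\bar x)=0.$$
As $\nu$ is convex, $\bar x$ minimizes it.

If the problem is feasible, then $\nu(\bar x)=0$. So $\bar x,\bar y\ge0$, and $\bar x$ is a solution. Otherwise $\nu(\bar x)>0$, and $\xi=\bar y_-$ satisfies $M^T\xi=-\bar x_-\le0$ and
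$$\langle q,\xi\rangle=\langle\bar y,\xi\rangle-\langle\bar x,M^T\xi\rangle=-2\nu(\bar x)<0.\qquad\square$$

We next show that the hypothesis on $M$ is sharp. A *signature matrix* is a diagonal matrix $S$ with diagonal entries $\pm1$. Clearly, $SMS$ is row sufficient exactly when $M$ is.

**Theorem 4.3.** *Let $\theta$ satisfy Assumption 1 with $k>1$. A matrix $M$ is row sufficient if and only if the following holds: for every signature matrix $S$ and every $q$ such that the problem with $F(x)=SMSx+q$ is feasible, every trajectory of (NN2) converges to a point of $Z$.*

**Proof.** Theorem 4.2 gives one direction. Suppose that $M$ is not row sufficient. We construct a feasible problem with an equilibrium $(x,0)\notin Z$.

Among the vectors $\omega=(v,u)$ with
$$v+M^Tu=0,\qquad u\odot v\ge0,\qquad u\odot v\ne0,\tag{4.8}$$
choose one whose support $T\subseteq\{1,\dots,2n\}$ is minimal. Let $P=\{i:u_iv_i>0\}$. Replacing $(M,v,u)$ by $(SMS,Sv,Su)$, we may assume that $u_i,v_i>0$ for $i\in P$ and $u_i,v_i\le0$ for $i\notin P$.

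We first define $z=(x,y)$ on $T$. For $i\in P$, choose $x_i,y_i>0$ with $(\phi_0\nabla\phi_0)(x_i,y_i)=(v_i,u_i)$. This is possible by homogeneity, since the ratio of the two partial derivatives is $(y_i/x_i)^{p+1}$. For the other $l\in T$, put $z_l=\omega_l<0$.

There is $d\in\mathbb R^n$ with $z_l+(d,Md)_l\ge0$ for all $l\in T$. Otherwise Farkas' lemma gives $\omega'=(v',u')\ge0$, supported in $T$, with $v'+M^Tu'=0$ and $\sum_{l\in T}\omega'_lz_l<0$. Then $\omega'_l>0$ for some $l$ with $\omega_l<0$. Increase $\lambda$ from $0$ until a negative entry of $\omega+\lambda\omega'$ first vanishes. The resulting vector satisfies (4.8) and has smaller support, a contradiction.

For each $i$ with $u_i=v_i=0$, make a further sign change if necessary so that $d_i\ge0$, and put $x_i=0$. These changes affect neither $\omega$ nor the entries of $(d,Md)$ in $T$. Give all remaining entries of $z$ positive values so large that $z+(d,Md)\ge0$, and set $q=y-Mx$. Then $x+d$ is feasible.

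By (2.4), the vectors attached to $(x,0)$ in Section 4.1 are exactly $v$ and $u$. Hence $0\in\mathcal G(x,0)$, and the constant curve $(x,0)$ is a trajectory. But $x_iy_i>0$ for $i\in P$, so $x$ is not a solution. □

For nonlinear $F$ we obtain a global statement under a coercivity assumption.

**Corollary 4.1.** *Under Assumption 1, let $k>1$. Suppose that $F'(x)$ is row sufficient for all $x$, that $\|\Phi_{\rm NR}(x)\|\to\infty$ as $\|x\|\to\infty$, and that every stationary point of $\nu$ is feasible. Then every trajectory is bounded and $\operatorname{dist}(w(\tau),Z)\to0$. If the error bound holds at every solution, then every trajectory converges exponentially to a point of $Z$. All these hypotheses hold when $F$ is a uniform $P$-function.*

**Proof.** Boundedness follows from (4.1) and (4.3). Choose $\tau_j\to\infty$ such that $w(\tau_j)$ converges and some $g^j\in\mathcal G(w(\tau_j))$ tend to $0$. By Proposition 4.1 and the hypothesis on $\nu$, the limit lies in $Z$. Hence $\Psi(w(\tau))\to0$, and all cluster points lie in $Z$. Under the error bound, Theorem 4.1(c) applies at a cluster point and gives exponential convergence.

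For a uniform $P$-function, coercivity is standard (see [2] and [1, Remark 4.2]), and every $F'(x)$ is a $P$-matrix. The error bound then follows from Remark 4.1. If $\nabla\nu(x)=0$, then $F(x)_-\odot F'(x)^TF(x)_-\le0$. This forces $F(x)_-=0$, and then $x_-=0$. □

The hypothesis on $\nu$ cannot be dropped. For the strictly increasing function $F(x)=(x-1)^3-1$, the point $(1,0)$ is an equilibrium, while the only solution is $x=2$.

## 5. Examples

**Example 5.1** (*A regularity hypothesis is needed*). Let $F(x)=(x-1)^3$. This is a smooth $P$-function with the unique solution $x^*=1$, and $(1,0)$ is an isolated equilibrium. For $\theta(t)=1-e^{-t}$ or $\theta(t)=t/(1+t)$ on $t\ge0$, the residual is continuously differentiable near $(1,0)$, one-sidedly in $r$.

Near $x^*$ we have $|\Phi_{\rm NR}(x)|=|x-1|^3$, so the error bound fails. By Theorem 4.1, the equilibrium is not exponentially stable. The proofs of [1, Theorems 4.3 and 4.4] rest on the nonsingularity of the limiting Jacobian of the residual, which is zero here.

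**Example 5.2** (*The class $\mathscr F_1$ fails on a linear program*). Let $k=1$ and
$$F(x)=(x_2+2,\ 6-x_1)^T.$$
The matrix is skew-symmetric. The problem is the optimality system of $\min\{2x_1:0\le x_1\le6\}$, and its unique solution is $x^*=0$.

On the box $|x_1-3|\le\frac12$, $|x_2+1|\le\frac12$, we have $s=(x_2+2,x_2)^T$ and $t_i-(s_i)_+\ge1$. By (2.3), (3.2) and (3.3), the quantities $b_i$, $1-a_i$, $\delta_i$ and $e_i=-\delta_i+(1-a_i)s_i-b_it_i$ are $O(e^{-c_0/r})$ for $0<r\le1$. They vanish at $r=0$. So on this box the network reads
$$x_1'=O(r^2),\qquad x_2'=-2\rho(x_2+1)+O(r^2),\qquad r'=-\rho\alpha^2r+O(r^2).$$
If $w(0)$ is close to $(3,-1,0)$, then $r$ decays exponentially, $x$ stays in the box, and $x_2\to-1$. An open set of initial points with $r>0$ therefore misses the solution, for every $\alpha>0$.

Together with Theorem 4.2, this shows that under Assumption 1, (NN2) solves all feasible monotone linear problems from all initial points if and only if $\theta\in\mathscr F_2$.

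**Example 5.3** (*The error bound alone is not always sufficient*). Let $\chi(t)=(t-1)^4\sin^2(1/(t-1))$ with $\chi(1)=0$, and let
$$F(x)=(\chi(x_2)-x_1,\ 0)^T,\qquad x^*=(0,1)^T.$$
Near $x^*$, the solutions are the points with $x_1\in\{0,\chi(x_2)\}$. There $\|\Phi_{\rm NR}(x)\|=\operatorname{dist}(x_1,\{0,\chi(x_2)\})$, so the error bound holds.

Let $t_j\to1$ be local maximizers of $\chi$ with $\chi(t_j)>0$. At $w^j=(\chi(t_j)/2,\,t_j,\,0)$ we have $\phi_2=0$, and we may take $a_1=b_1$. Hence $0\in\mathcal G(w^j)$. These equilibria lie outside $Z$ and converge to $(x^*,0)$, which is therefore not exponentially stable. Thus the alternatives (a)–(d) cannot simply be deleted from Theorem 4.1.

## 6. Conclusions

Under any of the alternatives in Theorem 4.1, the local error bound is exactly what makes (NN2) exponentially stable. At isolated solutions the two classes of smoothing functions obey the same criterion. Globally they differ: every function in $\mathscr F_2$ solves all feasible linear problems with row sufficient matrices, while every function in $\mathscr F_1$ fails on a linear program in one variable. This gives a theoretical reason for the preference for $\mathscr F_2$ that Alcantara and Chen drew from their experiments.

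Two limitations remain. The constant $C$ in Theorem 4.2 depends on the trajectory, so the theorem gives no uniform bound on the time needed to reach a prescribed accuracy. For nonlinear $F$, our global result still assumes coercivity, and we do not know to what extent this can be relaxed.
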